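# Competing with the Bayes-Optimal Policy Round by Round in Decoupled Bandits with Independent Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In a decoupled bandit the observed arm need not be the arm whose loss is paid, so a player may hope to be nearly optimal in every single round. We study this goal when the arms are independent under a known prior and observations take finitely many values. Let $r^*(t)$ be the least Bayes simple regret attainable with $t$ observations. We propose D-LDR, a horizon-free algorithm that runs in time polynomial in the sizes of the one-arm posterior state spaces. It has three guarantees, all with universal constants.

1. Its cumulative Bayes regret is within a constant factor of the optimum at every horizon.
2. If $r^*$ is bounded by a nonincreasing rate $f$ that is concave on a log–log plot, such as a polynomial or exponential rate, its regret after $t$ observations is at most $f(t/C)$.
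3. Whenever $r^*(n)>0$, it reaches regret $2r^*(n)$ within $n\cdot\widetilde{\mathcal O}(\log\log(3r^*(0)/r^*(n)))$ observations.

For conditionally i.i.d. losses in $[0,1]$, a variant keeps the first guarantee up to an additive constant and also has regret $\mathcal O(\sqrt{T(K+\log T)})$ against oblivious adversaries, with $K$ arms and $T$ rounds. Finally, every index policy loses a factor $\Omega(K)$ on some prior, and the second guarantee is impossible without decoupling.

## 1 Introduction

The decoupled bandit problem of Avner et al. [2012] lets the player exploit one arm while observing another. Its theory has been developed through bounds in the suboptimality gaps $\Delta_i$. Sekiya and Ito [2026] spend half of their exploration on the leading arm and obtain stochastic regret $\mathcal O(\log K\sum_i1/\Delta_i)$. They show that this is within $\mathcal O((\log K)^2)$ of every monotone, permutation-invariant bound.

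Such bounds need not describe the best use of free observations. Suppose that each arm has a constant loss, equal to 0 or 1 by a fair coin. The sum of the inverse positive gaps has mean $\Theta(K)$. Yet observing new arms until a zero appears gives expected total regret at most 1.

We therefore compare the player directly with the best policy for a given prior. Since exploration is free, the comparison can be made round by round, against a different optimal policy for each round. This benchmark is the fixed-budget Bayesian ranking and selection problem. Its dynamic program is exponential in $K$, and exact optimization is NP-hard (see Guha and Munagala [2008]). With unlimited computation one could run the exact solutions for budgets $1,2,4,\dots$. The question is whether an efficient algorithm can do nearly as well.

**Table 1: Guarantees for choosing observations.**

| Work | Quantity | Model | Guarantee |
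|---|---|---|---|
| Guha and Munagala [2008] | Value of the selected arm | Independent priors | $1/4$ of the optimum |
| Wang et al. [2022] | Smallest probed value | One probe reveals an arm | Constant factor, doubly logarithmic budget increase |
| Komiyama et al. [2024] | Bayes simple regret | Bernoulli arms, smooth prior | Constant factor as $t\to\infty$ |
| D-LDR | Cumulative Bayes regret | Independent priors, finite observation sets | Constant factor at every horizon |
| D-LDR | Bayes regret of each round | Same | Constant slowdown for log–log concave rates, nearly doubly logarithmic in general |

Our first contribution is an inequality for a fixed budget (Theorem 5.3). Suppose that the current posterior regret is $\rho$, and that the best use of $n$ more observations would reduce its expectation to $\varepsilon$. We construct a strategy from one-arm stopping rules that never makes more than $9n$ observations and leaves expected regret at most
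$$\rho^{19/20}\,\varepsilon^{1/20}.$$
It closes a fixed fraction of the *logarithmic* distance to the optimum, however large that distance is.

Second, we iterate this inequality to obtain the three guarantees in the abstract with one horizon-free algorithm (Theorem 5.4). We also give a variant that is robust to adversarial losses (Theorem 5.6). Third, we show that neither index policies nor coupled policies can achieve these results (Section 6).

The main difficulty is that the budget is a hard limit, while $\varepsilon/\rho$ may be exponentially small. The usual relaxation charges a price per observation, which controls only the expected number of observations. If that policy is cut off at a deadline, its rare overruns can carry almost all of the regret.

Our analysis extracts information from an overrun. If the priced policy is still working at level $\gamma$ when time runs out, then, outside a rare event, the optimal policy finds an arm worth at least $\gamma$. Finding such an arm is a simpler problem, which we solve with a multiplicative price. A resampling argument then shows that the rare event cannot carry much of the regret.

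## 2 Related work

Rouyer and Seldin [2020], Jin et al. [2023], Kim et al. [2026] and Sekiya and Ito [2026] give best-of-both-worlds algorithms for decoupled bandits. Their bounds need no prior and hold instance by instance. Ours are averages under a known prior, so neither kind implies the other. From Sekiya and Ito we take the principle of reserving a constant share of the observations for the leader. Here it removes the interaction between the leader and the other arms.

A similar principle underlies top-two sampling, whose guarantees in Russo [2020] concern asymptotic posterior convergence at a fixed parameter. Komiyama et al. [2024] study the asymptotics of Bayes simple regret. Without knowledge of the instance, a factor $\log K$ can be lost in the fixed-budget error exponent [Carpentier and Locatelli, 2016]. For standard bandits with independent priors, Sellke and Valiant [2026] show that Thompson sampling makes at most twice the optimal expected number of mistakes.

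The closest algorithmic work is on budgeted learning [Guha and Munagala, 2008; Guha, 2026], where the objective is the value of the selected arm. A constant-factor approximation of that value gives no multiplicative bound on regret. Chawla et al. [2024] and Bowers et al. [2025] treat general inspection processes, with costs paid in expectation. Wang et al. [2022] are closest in spirit. They use a binary search over thresholds to obtain a doubly logarithmic budget increase when minimizing the smallest probed value. Their probes are noiseless, and their objective does not subtract the value of the best arm.

Several of our tools are classical:

- The scan adapts the sequential policies of Guha and Munagala [2008], with a threshold as in Samuel-Cahn [1984].
- The descent uses the indices of Gittins [1979] and Weitzman [1979], with the running minima of Weber [1992].
- Multiplicative prices appear in risk-sensitive bandits [Denardo et al., 2007].
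- The doubling argument for cumulative cost comes from latency minimization [Blum et al., 1994].
- Section 5.3 uses asymmetric aggregation in the manner of Even-Dar et al. [2008] and Sani et al. [2014].

The main new step is Lemma 5.2.

## 3 Problem setup

There are $K\ge2$ arms. Arm $i$ has an integrable *value* $\theta_i$ and a *tape* $X_{i,1},X_{i,2},\dots$, each entry of which lies in a finite set. The pairs $(\theta_i,(X_{i,k})_k)$ are independent across arms, and their laws are known. In round $t$ the player exploits an arm $A_t$ and then reads the next entry on the tape of an arm $B_t$.

The main example is the *stochastic regime with a prior*. Each arm independently draws a loss distribution on a fixed finite subset of $[0,1]$. Losses are independent given these distributions, and $\theta_i$ is one minus the mean loss. Only Theorem 5.6 needs this special structure.

The regret after $t$ observations and the cumulative regret are
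$$r(t)=\mathbb E\Big[\max_i\theta_i-\theta_{A_{t+1}}\Big],\qquad R_T=\sum_{t=0}^{T-1}r(t).$$
Let $r^*(t)$ be the minimum of $r(t)$ over all policies, taken separately for each $t$. Then $R_T^*=\sum_{t<T}r^*(t)$ is a lower bound on the cumulative regret of every policy.

The *leader* is an arm of largest posterior mean. The *posterior regret* $\rho$ is the conditional expected regret of exploiting it. It is a supermartingale. Hence $r^*$ is nonincreasing, and so is $r$ for a policy that exploits the leader.

We use two elementary facts. Given the history of any policy, the arms remain independent, each conditioned on its own observed entries. Also, any policy can be *replayed* from a later history by reading stored entries before new ones. Replay preserves its decisions and does not increase its number of new observations.

We write $a_+=\max\{a,0\}$ and $\alpha=19/20$.

## 4 Algorithms

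D-LDR (leader, descent, rescue) always exploits the leader and explores in blocks.

### 4.1 Blocks and the box problem

Block$(n)$ starts from the current posterior. Let $v_i$ be the posterior mean that arm $i$ would have after $n$ further observations. The block first observes the leader $a$ exactly $n$ times and sets $x=v_a$. The rest of its construction is conditional on these observations.

Call the other arms *boxes*. The *depth* of a box is its number of observations in this block. At depth $n$ the box is *opened*: $v_j$ is known and the box is not observed again. The *yield* of a strategy is the maximum of $x$ and the opened values. Put
$$Y=\max\{x,\max_{j\ne a}v_j\},\qquad D=\mathbb E[Y-x].$$
The *shortfall* of a strategy is $\mathbb E[Y-\text{yield}]$. Let $d\le D$ be the least shortfall of a strategy that makes at most $2n$ observations. The algorithm does not know $d$.

If $D=0$, the block needs no more observations. If there are at most four boxes, it opens them all. In both cases its shortfall is zero, and we exclude these cases below.

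### 4.2 One-arm rules

Write $\mathbb E_k$ for expectation given the first $k$ entries of the box under consideration.

**Runs.** For a price $\lambda>0$ and a level $y$, define
$$W_j(n;y)=(v_j-y)_+,\qquad W_j(k;y)=\big(\mathbb E_k[W_j(k+1;y)]-\lambda\big)_+ .\tag{1}$$
The function $y\mapsto\mathbb E_k[W_j(k+1;y)]$ is convex and nonincreasing, with limits $\infty$ and $0$. It therefore equals $\lambda$ at a unique point, the *index* of box $j$ at depth $k<n$. A *run at level $y$* observes the box as long as it is unopened and its index is at least $y$.

**Rescue rules.** For $\beta\ge1$ and a target $\gamma$, define
$$U_j(n)=\mathbb 1\{v_j<\gamma\},\qquad U_j(k)=\min\{1,\ \beta\,\mathbb E_k[U_j(k+1)]\}.\tag{2}$$
The *rescue rule* observes the box as long as it is unopened and $U_j(k)<1$.

**Sweeps.** A *sweep* applies one rule to each unopened box in label order. It starts no new rule once it has made $2n$ observations, so it makes at most $3n$.

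### 4.3 Candidate strategies

**Scan.** Choose $b>0$ such that, at price $\lambda=b/(2n)$,
$$\sum_jW_j(0;x+b)=b.\tag{3}$$
Such a $b$ exists because the left side is continuous, nonincreasing in $b$, and positive at $b=0$. The scan is a sweep of runs at level $x+b$.

**Descent and rescue.** For an integer $l\ge0$, put
$$\beta=\Big(1+\frac1{4n}\Big)^l,\qquad q=\beta^{-2n},\qquad\lambda=\frac{qD}{n}.\tag{4}$$
The *rank* of the $(k+1)$-st entry of a box is the minimum of its indices at depths $0,\dots,k$. Strategy DR$(l)$ has two steps.

1. *Descent.* Take the unopened box whose next entry has the highest rank $g$, breaking ties by label, and perform a run at level $g$. Repeat until a completed run brings the number of observations to at least $4n$. Let $\gamma$ be the level of the last run.
2. *Rescue.* Perform a sweep of rescue rules with target $\gamma$.

Choose $Q$ such that $d$ and the shortfall of every DR$(l)$ are each either zero or at least $1/Q$. This is possible because there are finitely many deterministic strategies. Appendix A.6 gives an explicit $Q$ for rational data.

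The *candidates* are the scan and the strategies DR$(l)$, up to and including the first $l$ with $3qD<1/Q$. The block executes a candidate with the largest expected yield. It makes at most $n+5n+3n=9n$ observations, and we pad it with arbitrary observations to exactly $9n$.

### 4.4 Schedule

Let $\phi(i)=i\log_2^2(2i)$. Phase $k=0,1,\dots$ executes Block$(2^k)$ 28 times. It then executes Block$(\lfloor2^k/\phi(i)\rfloor)$ for $i=29,30,\dots$, as long as the argument is positive.

Since $\sum_{i\ge29}1/\phi(i)<1$, the phase fits in $261\cdot2^k$ rounds, and we pad it to that length. Phase $k$ thus starts after $t_k=261(2^k-1)$ observations.

## 5 Regret upper bounds

Complete proofs for this section are in Appendix A.

### 5.1 Basic analysis of a block

The scan is effective when $d$ is comparable to $D$. Descent and rescue is effective when $d$ is much smaller.

**Lemma 5.1.** *The scan has shortfall at most $(2D+d)/3$.*

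**Lemma 5.2.** *DR$(l)$ has shortfall at most $d+3qD+4d/q^2$.*

*Proof sketch.* After the descent, no index exceeds $\gamma$. The optimal strategy can therefore beat the larger of $\gamma$ and our yield by only $2\lambda n$ in expectation, and it remains to reach $\gamma$.

If neither the descent nor the optimal strategy reaches $\gamma$, the latter has left at least $n$ observations untaken that were worth their price. This has probability at most $d/(\lambda n)$. Resampling one box gives the same bound, up to a constant, when outcomes are weighted by the regret at stake. The rescue fails with probability at most $q$ plus $1/q$ times the optimal failure probability. ∎

**Theorem 5.3 (Geometric Progress).** *Start from any posterior with regret $\rho$. Let $\varepsilon$ be the least expected regret attainable with $n$ further observations. The posterior regret $\rho'$ after Block$(n)$ satisfies*
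$$\mathbb E[\rho']\le\rho^{\alpha}\varepsilon^{1-\alpha}.$$

### 5.2 Analysis of D-LDR

Call $f:(0,\infty)\to(0,\infty)$ a *regular rate* if it is nonincreasing and $u\mapsto\log f(e^u)$ is concave. Examples are $As^{-p}$, $A(1+s)^{-p}$ and $A\exp(-cs^p)$ for $A,c,p>0$. Products and minima of regular rates are regular.

**Theorem 5.4 (Regret Upper Bounds for D-LDR).** *For every $K$ and every prior with independent arms and finite observation sets, D-LDR satisfies the following.*

*(i) $R_T\le1566\,R_T^*$ for every $T$.*

*(ii) If $f$ is a regular rate and $r^*(\lfloor s\rfloor)\le f(s)$ for all $s>0$, then $r(\lfloor s\rfloor)\le f(s/2088)$ for all $s>0$.*

*(iii) For all integers $n,m\ge1$ and $t\ge1044\,n\,\phi(m)$,*
$$r(t)\le r^*(n)^{1-\alpha^m}\,r^*(0)^{\alpha^m}.$$

The algorithm does not know $f$. By (ii), it attains a universal fraction of any exponential rate of the optimum, at every budget and with no dependence on $K$.

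To interpret (iii), suppose that $0<r^*(n)<r^*(0)$ and put $L=\ln(r^*(0)/r^*(n))$. Any $m\ge\max\{1,20\ln(L/\eta)\}$ gives $r(t)\le e^\eta r^*(n)$. If $n$ is known, repeating Block$(n)$ gives the same bound with $9nm$ observations.

**Proposition 5.5 (Running Time).** *Suppose that each arm is given as a layered finite Markov chain of posterior states, with rational transition probabilities and posterior means. Then Block$(n)$ can be computed in time polynomial in $K$, $n$ and the description length of the next $n$ layers of these chains.*

For Bernoulli losses with rational Beta priors, the first $t$ rounds therefore take time polynomial in $K$, $t$ and the length of the prior parameters.

### 5.3 Adversarial regimes

**Theorem 5.6.** *Given a stochastic regime with a prior, there is a horizon-free algorithm with Bayes regret at most $6264\,R_T^*+1$. On every fixed sequence of loss vectors in $[0,1]^K$, its expected regret against the best arm is $\mathcal O(\sqrt{T(K+\log T)})$. Both bounds hold for every $T$.*

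The algorithm shares its observations between D-LDR, an adversarial algorithm, and a comparison of their recommendations. Its adversarial rate matches the $\Omega(\sqrt{KT})$ bound of Avner et al. [2012] when $\log T=\mathcal O(K)$. We claim only the cumulative guarantee for this variant.

## 6 Regret lower bounds

An *index policy* assigns a number to each arm using only that arm's current conditional law, and possibly $K$ and $T$. It observes an arm with the largest number, breaking ties by label. Such policies need not be exactly optimal for selection [Hay et al., 2012]. They also fail to be approximately optimal.

**Proposition 6.1.** *For every $K\ge2$ and every index policy, there is a stochastic regime with a prior in which, at $T=K-1$, its cumulative regret is at least $(K-1)/4$ times that of the best policy.*

The next statement is a version of a familiar obstruction [Lai and Robbins, 1985; Bubeck et al., 2009]. It shows that Theorem 5.4(ii) requires decoupling.

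**Proposition 6.2.** *There is a prior on two independent Bernoulli arms with $r^*(\lfloor s\rfloor)\le e^{-s/8}$ for all $s>0$, under which every policy with $A_t=B_t$ has $\sum_tr(t)=\infty$.*

## 7 Conclusion

Under a known prior with independent arms, free exploration can efficiently follow the Bayes-optimal learning curve, including its exponentially small part. We have not removed the doubly logarithmic slowdown for curves that fall sharply and then flatten. Whether a polynomial-time policy can always achieve $r(Cn)\le Cr^*(n)$ is left open. Other questions are to reduce our large constants and to treat correlated arms.

## References

O. Avner, S. Mannor, and O. Shamir. Decoupling exploration and exploitation in multi-armed bandits. *ICML*, 2012.

A. Blum, P. Chalasani, D. Coppersmith, B. Pulleyblank, P. Raghavan, and M. Sudan. The minimum latency problem. *STOC*, 1994.

R. Bowers, E. Lindgren, and B. Waggoner. Combinatorial Markov search. arXiv:2502.08976, 2025.

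S. Bubeck, R. Munos, and G. Stoltz. Pure exploration in multi-armed bandits problems. *ALT*, 2009.

A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*, 2016.

S. Chawla, D. Christou, A. Harlev, and Z. Scully. Combinatorial selection with costly information. arXiv:2412.03860, 2024.

E. Denardo, H. Park, and U. Rothblum. Risk-sensitive and risk-neutral multiarmed bandits. *Mathematics of Operations Research*, 2007.

E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.

J. Gittins. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B*, 1979.

S. Guha. Budgeted Bayesian bandits for future utilization. arXiv:2610.24156, 2026.

S. Guha and K. Munagala. Sequential design of experiments via linear programming. arXiv:0805.2630, 2008.

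N. Hay, S. Russell, D. Tolpin, and S. Shimony. Selecting computations: Theory and applications. *UAI*, 2012.

T. Jin, J. Liu, and H. Luo. Improved best-of-both-worlds guarantees for multi-armed bandits: FTRL with general regularizers and multiple optimal arms. *NeurIPS*, 2023.

C. Kim, J. Lee, and M. Oh. Follow-the-perturbed-leader for decoupled bandits: Best-of-both-worlds and practicality. *ICML*, 2026.

J. Komiyama, K. Ariu, M. Kato, and C. Qin. Rate-optimal Bayesian simple regret in best arm identification. *Mathematics of Operations Research*, 2024.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

C. Rouyer and Y. Seldin. Tsallis-INF for decoupled exploration and exploitation in multi-armed bandits. *COLT*, 2020.

D. Russo. Simple Bayesian algorithms for best-arm identification. *Operations Research*, 2020.

E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability*, 1984.

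A. Sani, G. Neu, and A. Lazaric. Exploiting easy data in online optimization. *NeurIPS*, 2014.

H. Sekiya and S. Ito. Near-optimal best-of-both-worlds algorithms for decoupled exploration and exploitation in multi-armed bandits. *NeurIPS*, 2026.

M. Sellke and G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.

W. Wang, A. Gupta, and J. Williams. Probing to minimize. *ITCS*, 2022.

R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 1992.

M. Weitzman. Optimal search for the best alternative. *Econometrica*, 1979.

## A Proofs for upper bound analysis

In A.1–A.3, let $\pi^*$ be a deterministic strategy for the box problem with at most $2n$ observations and shortfall $d$. Let $x^*$ be its yield. All strategies read the same tapes unless stated otherwise.

### A.1 Two basic relations

By (1), $W_j(k;y)\ge\mathbb E_k[W_j(k+1;y)]-\lambda$, with equality when the index is at least $y$. Also, $W_j(k;y)=0$ for an unopened box whose index is at most $y$.

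Fix a history and condition on it. Let $\mathcal U$ be its set of unopened boxes, with depths $k_j$. Under any strategy, the sum of $W_j(\cdot\,;y)$ over $\mathcal U$, minus $\lambda$ times the number of new observations, is a supermartingale. Indeed, each observation changes only one term. Since $W_j\ge0$, a strategy making $N$ new observations satisfies
$$\mathbb E\sum_{j\in\mathcal U}(v_j-y)_+\mathbb 1\{j\text{ is opened}\}\le\lambda\,\mathbb EN+\sum_{j\in\mathcal U}W_j(k_j;y).\tag{5}$$

Along a run at level $y$, the one-box process is a martingale. The run ends with the box opened or with $W_j=0$. Its length $\tau$ therefore satisfies
$$\mathbb E\big[(v_j-y)_+\mathbb 1\{j\text{ is opened}\}\big]=\lambda\,\mathbb E\tau+W_j(k_j;y).\tag{6}$$

### A.2 Proof of Lemma 5.1

We have $x^*-x\le b+\sum_j(v_j-x-b)_+\mathbb 1\{\pi^*\text{ opens }j\}$. By (5) and (3),
$$D-d\le b+2n\lambda+b=3b.$$

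Call a run of the scan a *hit* if it opens a value above $x+b$. Consider the scan up to and including its first hit, or the whole scan if there is none. Let $N$ be the length of this part, and let $p_j$ be the probability that it includes the possibly empty run on box $j$. By (6), the expected yield minus $x$ is at least
$$b\Pr(\text{hit})+\lambda\,\mathbb EN+\sum_jp_jW_j(0;x+b).$$

The second term is at least $b\Pr(N\ge2n)$. If there is no hit and $N<2n$, every run is included. By (3), the third term is thus at least $b\Pr(\text{no hit},\,N<2n)$. The sum is at least $b$, so the shortfall is at most $D-(D-d)/3$. ∎

### A.3 Proof of Lemma 5.2

Order all entries of all boxes by decreasing rank, then by label, then by depth. The rank of an entry depends only on earlier entries of its own box. All entries read in one run of the descent have the same rank, and the descent reads entries in exactly this order. In particular, $\gamma$ is the rank of entry number $4n$.

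After the descent, the index of each unopened box equals the rank of its next entry. It is therefore at most $\gamma$.

Let $\Gamma$ be the rank of entry number $3n$. Define $\mathcal E$ as the event that $x^*<\Gamma$ and that every box whose last entry is among the first $3n$ has value below $\Gamma$.

**Lemma A.1.** $\Pr(\mathcal E)\le p$, *where* $p=d/(\lambda n)$.

*Proof.* Execute $\pi^*$ and then continue as follows. Find the first unread entry in the order, and let $g$ be its rank. If $g$ exceeds the current yield, perform a run at level $g$ on its box and repeat. Otherwise, or if no entry remains, stop. This is a valid strategy, since the rank of the next entry of each box is known.

Let $N$ be the number of additional observations. Applying (6) to each run gives
$$\lambda\,\mathbb EN\le\mathbb E\sum_{\text{runs}}(v_j-g)_+\mathbb 1\{\text{the run opens its box }j\}.$$
A positive term makes the yield exceed every remaining rank, so at most one term is positive. That term is at most $Y-x^*$, because $g>x^*$. Hence $\lambda\,\mathbb EN\le d$.

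Now suppose that $\mathcal E$ occurs. While one of the first $3n$ entries is unread, the continuation has read only entries among these $3n$. Its yield is then below $\Gamma$ and the next rank is at least $\Gamma$, so it does not stop. Since $\pi^*$ read at most $2n$ entries, $N\ge n$. Markov's inequality finishes the proof. ∎

Let $\mathcal G$ be the history after the descent, and let $x_1$ be the yield at that time. Let $h^*$ be the least conditional probability, given $\mathcal G$, that the yield remains below $\gamma$ after at most $2n$ further observations. Randomization does not lower this minimum, and $h^*=0$ if $x_1\ge\gamma$. Put
$$Z=(\min\{Y,\gamma\}-x)_+,\qquad\bar Z=\mathbb E[Z\mid\mathcal G].$$

**Lemma A.2.** $\mathbb E[h^*\bar Z]\le4pD$.

*Proof.* Let $z\ge x$ be a median of $Y$, so that $\Pr(Y\ge z)\ge1/2$ and $\Pr(Y\le z)\ge1/2$. Pointwise,
$$Y-x\ge(z-x)\mathbb 1\{Y\ge z\}+\sum_j(v_j-z)_+\mathbb 1\{v_i\le z\text{ for all boxes }i\ne j\}.$$
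Independence gives
$$(z-x)+\sum_j\mathbb E(v_j-z)_+\le2D.\tag{7}$$
We also have
$$Z\le(z-x)+\mathbb 1\{\gamma>z\}\sum_j(v_j-z)_+.\tag{8}$$

Replaying $\pi^*$ after the descent shows that $h^*\le\Pr(x_1<\gamma,\ x^*<\gamma\mid\mathcal G)$. This event is contained in $\mathcal E$, because $\Gamma\ge\gamma$ and the descent reads the first $3n$ entries. Thus
$$\mathbb Eh^*\le p.\tag{9}$$

Next fix a box $j$. Form modified tapes by replacing the tape of $j$ with an independent copy conditioned on having value at most $z$. Let $\widetilde{\mathcal E}_j$ be the event $\mathcal E$ for the modified tapes. It is independent of the real box $j$. Since $\Pr(v_j\le z)\ge1/2$, Lemma A.1 gives $\Pr(\widetilde{\mathcal E}_j)\le2p$.

Running $\pi^*$ on the modified tapes is a randomized strategy that never observes the real box $j$. Let $F_j$ be the event that $\gamma>z$, that $x_1<\gamma$, and that this strategy opens no box $i\ne j$ with $v_i\ge\gamma$. By replay,
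$$h^*\mathbb 1\{\gamma>z\}\le\Pr(F_j\mid\mathcal G).$$

We claim that $F_j\subseteq\widetilde{\mathcal E}_j$. The first $4n$ entries in the real order include at least $3n$ entries of boxes other than $j$. The modification changes neither the ranks of those boxes nor the relative order of their entries. This has two consequences:

- The modified value of $\Gamma$ is at least $\gamma$.
- Every entry of a box $i\ne j$ among the first $3n$ in the modified order was read by the real descent.

On $F_j$, any box completed within these $3n$ entries therefore has value at most $\max\{x_1,z\}<\gamma$. The modified yield of $\pi^*$ is also below $\gamma$. This proves the claim.

Given $\mathcal G$, the event $F_j$ is independent of $v_j$. Hence
$$\mathbb E\Big[h^*\mathbb 1\{\gamma>z\}\,\mathbb E[(v_j-z)_+\mid\mathcal G]\Big]\le\mathbb E\big[(v_j-z)_+\mathbb 1_{F_j}\big]\le2p\,\mathbb E(v_j-z)_+.$$
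Sum over $j$ and combine with (8), (9) and (7). ∎

Let $x'$ be the final yield of DR$(l)$, and put $h=\Pr(x'<\gamma\mid\mathcal G)$.

**Lemma A.3.** $h\le q+h^*/q$.

*Proof.* Condition on $\mathcal G$. If $x_1\ge\gamma$, then $h=0$, so assume $x_1<\gamma$. Let $P$ be the product of the $U_j$ over the boxes that are unopened after the descent.

By (2), the current value of this product, multiplied by $\beta^N$, is a submartingale under any strategy, where $N$ counts new observations. The product is at most 1, and it vanishes once a value at least $\gamma$ is opened. Applying this to a strategy that attains $h^*$ gives $P\le\beta^{2n}h^*=h^*/q$.

Say that a rescue rule *misses* if it does not open a value at least $\gamma$. Along the rule, $\beta^NU_j$ is a martingale, and at its end $U_j=\mathbb 1\{\text{miss}\}$. So a rule started at depth $k_j$ has length $\tau_j$ with
$$\mathbb E[\beta^{\tau_j}\mathbb 1\{\text{miss}\}]=U_j(k_j)\le1.$$

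There are two ways to end with $x'<\gamma$. The first is that all rules are executed and miss. By independence, this has probability at most $P$. The second is that some rule ends with $N\ge2n$ and all rules so far have missed. From rule to rule, $\beta^N\mathbb 1\{\text{all missed so far}\}$ is a nonnegative supermartingale starting at 1. The second way therefore has probability at most $\beta^{-2n}=q$. ∎

*Proof of Lemma 5.2.* Considering separately the cases $x'\ge\gamma$ and $x'<\gamma$ gives
$$Y-x'\le(Y-x^*)+\big(x^*-\max\{\gamma,x_1\}\big)_++Z\,\mathbb 1\{x'<\gamma\}.$$
The first term has mean $d$.

For the second term, replay $\pi^*$ after the descent. The term is positive only if $x^*$ is the value of a newly opened box. All unopened boxes have index at most $\gamma$, so (5) with $y=\gamma$ bounds its mean by $2n\lambda$.

For the third term, note that on $\{x'\ge\gamma\}$ the variable $Z$ equals $(\gamma-x)_+$, its largest possible value given $\mathcal G$. Hence $\mathbb E[Z\mathbb 1\{x'<\gamma\}\mid\mathcal G]\le h\bar Z$. By Lemmas A.2 and A.3, and since $\mathbb E\bar Z\le D$, its mean is at most $qD+4pD/q$.

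Finally, (4) gives $n\lambda=qD$ and $p=d/(qD)$. The three bounds sum to $d+3qD+4d/q^2$. ∎

### A.4 Proof of Theorem 5.3

We first show that the chosen candidate has shortfall at most $D^\alpha d^{1-\alpha}$. If $d=0$, Lemma 5.2 bounds the shortfall of the last candidate by $3qD<1/Q$, so that shortfall is zero.

Otherwise put $u=d/D\in(0,1]$. The values of $q$ start at 1, and consecutive values have ratio between $3/2$ and $2$. Some $l$ therefore has $q=cu^{1/3}$ with $1\le c\le2$. This $l$ is a candidate, since $q\ge u\ge1/(QD)$. On $[1,2]$ we have $3c+4/c^2\le7$. Lemmas 5.1 and 5.2 now bound the shortfall by
$$D\min\Big\{\frac{2+u}3,\ 8u^{1/3}\Big\}.$$
For $u\le2^{-11}$, we have $8u^{1/3}\le u^{1/20}$, because $11\cdot17/60>3$. For $2^{-11}\le u\le1$, we have $(2+u)/3\le u^{1/20}$, because this holds at both endpoints and the right side is concave. This proves the bound on the shortfall.

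Now average also over the leader's observations, on which $D$ and $d$ depend. Put $\bar r=\mathbb E[\max_i\theta_i-Y]$, which is nonnegative by Jensen's inequality. Since $\mathbb Ex$ is the leader's initial posterior mean, $\bar r+\mathbb ED=\rho$.

Take a policy that makes $n$ observations and selects an arm $A$ with expected regret $\varepsilon$. Its choice depends only on the next $n$ entries of the tapes, so $\mathbb E\theta_A=\mathbb Ev_A$. Given the leader's entries, following this policy and then opening $A$ (if $A\ne a$) is a box strategy. It makes at most $2n$ observations and has yield at least $v_A$. Therefore $\bar r+\mathbb Ed\le\varepsilon$.

Before padding, the block's yield is the posterior mean of some arm. Padding cannot increase expected regret. Hölder's inequality gives
$$\mathbb E\rho'\le\bar r+\mathbb E[D^\alpha d^{1-\alpha}]\le(\bar r+\mathbb ED)^\alpha(\bar r+\mathbb Ed)^{1-\alpha}\le\rho^\alpha\varepsilon^{1-\alpha}.\qquad∎$$

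### A.5 Proof of Theorem 5.4

Suppose that Block$(n)$ starts after $t$ observations. Replaying the policy that attains $r^*(n)$ shows that the random quantity $\varepsilon$ in Theorem 5.3 has mean at most $r^*(n)$. By Hölder's inequality,
$$r(t+9n)\le r(t)^\alpha\,r^*(n)^{1-\alpha}.\tag{10}$$

Put $a_k=r(t_k)$ and $b_k=r^*(2^k)$. Then
$$a_{k+1}\le a_k^{1/4}b_k^{3/4}.\tag{11}$$
If $b_k\le a_k$, this follows from 28 applications of (10), since $\alpha^{28}<1/4$. If $b_k>a_k$, it follows from $a_{k+1}\le a_k$.

*(i)* Let $M$ be the largest $k$ with $t_k<T$, and put $S=\sum_{k\le M}2^ka_k$. Then $R_T\le261S$. By (11), $a_{k+1}\le a_k/4+3b_k/4$, so
$$S\le a_0+\frac S2+\frac32\sum_{k<M}2^kb_k.$$
Monotonicity gives $2^kb_k\le2\sum_{2^{k-1}<t\le2^k}r^*(t)$, and $2^k<T$ for $k<M$. Since $a_0=r^*(0)$, we obtain $S\le6R_T^*$.

*(ii)* We show by induction that $a_k\le f(2^{k-2})$. For $k=0$, this is $r^*(0)\le f(1/4)$. By (11), concavity and monotonicity,
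$$a_{k+1}\le f(2^{k-2})^{1/4}f(2^k)^{3/4}\le f(2^{k-1/2})\le f(2^{k-1}).$$
If $t_k\le s<t_{k+1}$, then $2^{k-2}\ge s/2088$. Hence $r(\lfloor s\rfloor)\le a_k\le f(s/2088)$.

*(iii)* Take the least $k\ge0$ with $2^k\ge n\phi(m)$. The first $m$ blocks of phase $k$ have arguments at least $n$. The phase ends after $t_{k+1}<1044\,n\phi(m)$ observations. Apply (10) to these $m$ blocks, starting from $a_k\le r^*(0)$. ∎

### A.6 Proof of Proposition 5.5

The laws of the $v_j$, and hence $D$, are computed by forward recursion. The functions in (1) and (2) depend only on the current state. Each index, and the solution of (3), is the value of a polynomial-size linear program obtained by writing (1) as Bellman inequalities.

Let $Q_0$ be the product of all denominators in the relevant layers. The candidates depend only on the state paths, and $\pi^*$ may be chosen to do so. Their shortfalls are therefore multiples of $Q_0^{-(Kn+1)}$. We may take $Q=Q_0^{Kn+1}$, which gives polynomially many candidates.

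It remains to evaluate a candidate exactly. For DR$(l)$, fix a possible level $\gamma$ and box $j$ for the last run. There are polynomially many choices, since $\gamma$ is the index of some state. Call an entry *early* if its rank exceeds $\gamma$, or equals $\gamma$ and its box precedes $j$. Call it *final* if it belongs to $j$ and has rank $\gamma$. The last run is $(\gamma,j)$ exactly when
$$\#\text{early}<4n\le\#\text{early}+\#\text{final}.$$
In that case the descent reads precisely the early and final entries.

For a single box, forward recursion gives the joint law of these two counts, the length of its subsequent rescue rule, and any value opened in either step. The boxes are independent. We can thus process them in label order, tracking the two total counts, the number of rescue observations, and the best opened value. Each of these has polynomially many possible values.

Summing over $(\gamma,j)$ gives the expected yield. The scan is evaluated in the same way with a single counter. All numbers involved have polynomial bit length. ∎

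### A.7 Proof of Theorem 5.6

We use the following published result. The decoupled algorithm D-TINF-SPM needs no horizon, and after any number $m$ of rounds it has expected regret $\mathcal O(\sqrt{Km})$ on every fixed loss sequence in $[0,1]^K$ [Sekiya and Ito, 2026, Theorem 5.4].

In round $t$, let $S_t$ be the recommendation of D-LDR. Draw $S_t'$ from the current exploitation distribution of D-TINF-SPM. Then do one of the following, each with probability $1/4$:

- Make the next observation of D-LDR and advance it by one round. Set $g_t=0$.
- Do the same for D-TINF-SPM. Set $g_t=0$.
- Observe $S_t$ and set $g_t=4\ell_{t,S_t}$.
- Observe $S_t'$ and set $g_t=-4\ell_{t,S_t'}$.

Here $\ell_t$ is the loss vector, so $g_t$ is unbiased for $\ell_{t,S_t}-\ell_{t,S_t'}$. If D-LDR receives data of prior probability zero, it names arm 1 from then on.

For $k\ge1$, let $\eta_k=2^{-k-2}$ and $V_{k,1}=2^{-k}$. Define
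$$\zeta_t=\sum_k\eta_kV_{k,t},\qquad w_t=\frac{\zeta_t}{1+\zeta_t},\qquad V_{k,t+1}=V_{k,t}\big(1+\eta_k(1-w_t)g_t\big).$$
Exploit $S_t'$ with probability $w_t$, and $S_t$ otherwise. The weights stay positive, and $\zeta_t(1-w_t)=w_t$. Therefore
$$0<\sum_kV_{k,T+1}=1+\sum_{t\le T}w_tg_t\le1+4T.\tag{12}$$

*Bayesian regime.* By (12), our expected loss exceeds that of $(S_t)$ by at most 1. D-LDR holds any given number of observations for at most four rounds in expectation, and this timing is independent of its data. The Bayes regret of $(S_t)$ is thus at most $4\sum_{m<T}r(m)\le6264R_T^*$.

*Adversarial regime.* Use $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$ in (12). For every $k$,
$$\sum_{t\le T}(1-w_t)g_t\le16\eta_kT+\frac{\ln(2^k(1+4T))}{\eta_k}.$$
A suitable $k$ makes the right side $\mathcal O(\sqrt{T\log(2T)})$. The expectation of the left side is our excess loss over $(S_t')$.

The choice among the four actions is independent of $S_t'$. The expected regret of $(S_t')$ against a fixed arm is therefore four times its expected regret on the rounds given to D-TINF-SPM. Conditional on those rounds, they form a fixed loss sequence of length at most $T$. This regret is thus $\mathcal O(\sqrt{KT})$. ∎

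## B Proofs for lower bound analysis

### B.1 Proof of Proposition 6.1

Put $m=K-1=T$ and $\delta=1/(4m^2)$. For $j\le m$, let $\theta_j=j/m$ with probability $\delta^j$, and $\theta_j=0$ otherwise. Each arm has the constant loss $1-\theta_j$, so one observation reveals it.

Let $k$ be the last of these arms in the policy's initial index order. Give arm $K$ the known value $x=(k-\frac12)/m$. The policy cannot observe arm $k$ before it has observed the other $m-1$ random arms. Hence $\theta_k$ is independent of $A_1,\dots,A_m$ and the other values jointly.

The probability that some arm $j$ with $k<j\le m$ has a nonzero value is at most $2\delta^{k+1}\le1/2$. Outside this event, exploiting an arm other than $k$ has conditional regret at least $\delta^k/(2m)$. Exploiting $k$ has conditional regret at least $(1-\delta^k)x\ge\delta^k/(2m)$. Thus $R_T\ge\delta^k/4$.

Another policy exploits arm $K$ and observes arm $k$ in the first round, and then exploits the better of the two. Its regret is at most $\delta^k/(2m)+2m\delta^{k+1}=\delta^k/m$. ∎

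### B.2 Proof of Proposition 6.2

Arm 1 has mean loss $1/2$. Arm 2 has mean loss $1/4$ or $3/4$, with equal probability. Observe arm 2 $t$ times and compare its average with $1/2$. Hoeffding's inequality gives $r^*(t)\le e^{-t/8}/4$, which implies the stated bound.

Suppose that a policy with $A_t=B_t$ has finite total regret. When arm 2 has mean loss $3/4$, it is then played finitely often almost surely. So for some $m$, the event that it is played at most $m$ times has positive probability.

This event is determined by the policy's randomness, the tape of arm 1, and the first $m$ entries of arm 2. It therefore also has positive probability when arm 2 has mean loss $1/4$. In that case the total regret on this event is infinite, a contradiction. ∎
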